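\documentclass[11pt,english,aps,pra,onecolumn,tightenlines,notitlepage,fleqn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname{Avg}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\groupU}{\operatorname{U}}
\newcommand{\Haar}{\text{Haar}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ui}{\mathrm{i}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\veps}{\varepsilon}
\newcommand{\hA}{\hat{A}}
\newcommand{\hB}{\hat{B}}
\newcommand{\hC}{\hat{C}}
\newcommand{\hO}{\hat{O}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hW}{\hat{W}}
\newcommand{\hPi}{\hat{\Pi}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\dm}{\hat{\rho}}

\newtheorem{theorem}{Theorem}
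\newtheorem{lemma}{Lemma}

\begin{document}

\title{Equivalence of Riemannian and Euclidean barren plateaus for quantum circuits: Two comparison theorems and a separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barren plateaus are defined through averages over random gates. The Riemannian formulation draws the gates from the Haar measure, whereas the Euclidean formulation draws their rotation angles uniformly. Within each formulation, cost concentration is known to be equivalent to gradient vanishing. We ask whether the two formulations agree with each other. Consider $n$-qubit circuits that open with a layer of variable gates. If each fixed gate is followed by variable gates, we prove that cost and gradient variances are exponentially small for Haar gates if and only if they are for uniform angles. This holds at any depth, for arbitrary fixed gates, input states, and observables, and for every parametrization by Pauli rotations that covers the unitary group of each gate. If fixed gates may follow one another, the logarithms of the two variances still agree up to factors that are polylogarithmic in the circuit size, and this extends to all unitary 1-designs of full support. In this second case, some loss is unavoidable: there are polynomial-size circuits with variance $\ue^{-\Omega(n)}$ in either formulation and $\ue^{-\mc{O}(n/\log n)}$ in the other.
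\end{abstract}


\maketitle

\section{Introduction}
Variational quantum algorithms minimize an expectation value over the variable gates of a quantum circuit, usually from a random starting point. If the gradient at that point is exponentially small in the number of qubits $n$, it cannot be resolved with polynomially many measurements, and the circuit is said to have a \emph{barren plateau} \cite{McClean2018}. Many rigorous results on this problem assume that each variable gate is Haar distributed or forms a unitary 2-design \cite{Cerezo2021,Uvarov2020,Miao2024-TNS}. In experiments, gates are typically compiled into Pauli rotations, and it is the angles that are drawn uniformly. The resulting gates need not be 2-designs. Three uniform Euler angles already fail to give one for a single qubit.

Accordingly, there are two notions of a barren plateau. Arrasmith \emph{et al.}\ \cite{Arrasmith2022} worked with angles and Euclidean gradients and showed that gradient vanishing is equivalent to cost concentration. Miao and Barthel \cite{Miao2024} worked with the Haar measure and Riemannian gradients and obtained a sharper version of this equivalence. Each result stays within its own probability measure. Does a circuit with a Riemannian barren plateau also have a Euclidean one, and conversely? The two measures become mutually singular as the number $K$ of variable gates grows. Exchanging them gate by gate changes a variance by a factor that is only bounded by $\ue^{\mc{O}(K)}$, which says nothing once $K\gg n$.

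Earlier comparisons of gate distributions address different questions. Holmes \emph{et al.}\ \cite{Holmes2022} and Ragone \emph{et al.}\ \cite{Ragone2024} compare a circuit with a \emph{global} 2-design, with additive errors that become small for expressive or deep circuits. Yada \emph{et al.}\ \cite{Yada2025} compare spectral gaps and conclude that, for a wide range of architectures, non-Haar gates increase the depth bounds for design formation only by a constant factor. Letcher \emph{et al.}\ \cite{Letcher2024} bound variances without design assumptions for a class of circuits made of Pauli rotations and Clifford gates. Kulshrestha \emph{et al.}\ \cite{Kulshrestha2026} classify initializations by their first moments and point out that equal first moments leave the variance undetermined. We are not aware of a theorem that compares two gate distributions on one and the same general circuit, at the scale of the variance itself.

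Here, we prove two such theorems. Theorem~\ref{theorem:general} applies to every circuit that opens with a layer of variable gates. It shows that all sufficiently spread-out 1-designs give the same value of $\ln(1/\var E)$, up to polylogarithmic factors. Theorem~\ref{theorem:interlaced} removes all dependence on $K$ for the usual circuits in which variable gates separate the fixed ones. For these, Riemannian and Euclidean barren plateaus are exactly equivalent. Theorem~\ref{theorem:separation} shows that this equivalence fails in both directions if the fixed gates are not separated, and that the dependence on $K$ in Theorem~\ref{theorem:general} is nearly optimal.

\section{Cost function and gate distributions}\label{sec:setup}
We consider an $n$-qubit circuit $\hat{\mc{U}}$ with variable gates $\hU_1,\dotsc,\hU_K$. Each of them occurs once and acts on a bounded number of qubits, $\hU_i\in\groupU(N_i)$ with $2\leq N_i\leq N$. All other gates are fixed and may be arbitrary unitaries on any number of qubits. Our proofs also allow for fixed unital channels, such as Pauli noise. Throughout, the circuit is assumed to have an \emph{opening layer}: the variable gates $\hU_1,\dotsc,\hU_m$ come first and act on disjoint blocks that cover all qubits. The cost function is
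\begin{equation}\label{eq:cost}
	E(\{\hU_i\})=\Tr\big(\hat{\mc{U}}\dm\,\hat{\mc{U}}^\dag\hO\big)
	\quad\text{with}\quad \|\hO\|_2\leq 1.
\end{equation}
The state $\dm$ is arbitrary, $\hO$ is Hermitian, and $\|\cdot\|_2$ is the norm for the inner product $(\hA,\hB):=2^{-n}\Tr(\hA^\dag\hB)$. It is bounded by the operator norm. Pauli strings $P,Q$ form an orthonormal basis.

The gates are drawn independently, according to a \emph{sampling} $\nu=\nu_1\otimes\dots\otimes\nu_K$. Global phases are ignored. For $0<\alpha<1$, we call $\nu$ \emph{$\alpha$-regular} if every $\nu_i$ has the following two properties.
\begin{enumerate}
\item[(R1)] It is a 1-design, $\avg\hU\hA\hU^\dag=\Tr(\hA)\,\id/N_i$ for all $\hA$.
\item[(R2)] It gives the same average of $\hU\otimes\hU\otimes\hU^*\otimes\hU^*$ as a mixture $\alpha\,\Haar+(1-\alpha)\nu_i'$, where $\nu_i'$ is some probability measure.
\end{enumerate}
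Then $\nu_i'$ is a 1-design too. As only second moments will enter, we may replace $\nu_i$ by the mixture. We call $\nu$ \emph{Pauli invariant} if every $\nu_i$ is invariant under left and right multiplication with Pauli strings. The Haar measure has all these properties for every $\alpha$.

A \emph{complete parametrization} of a gate is a product of Clifford gates and Pauli rotations $\ue^{-\ui\theta_lP_l/2}$, $l=1,\dotsc,p$, that reaches every element of $\groupU(N_i)$ up to a phase. Examples are the Euler form $\ue^{-\ui\theta_1\hs^z/2}\ue^{-\ui\theta_2\hs^y/2}\ue^{-\ui\theta_3\hs^z/2}$ and the 15-angle Cartan decomposition of two-qubit gates. The following is shown in Appx.~\ref{appx:param}.
\begin{lemma}[Uniform angles are regular]\label{lemma:param}
	Every 1-design of full support is $\alpha$-regular for some $\alpha>0$. A complete parametrization with independent uniform angles $\theta_l\in[0,2\pi)$ gives a Pauli-invariant 1-design of full support.
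\end{lemma}
For Euler angles, one can take $\alpha=2/\pi$, since the density with respect to the Haar measure is $2/(\pi|\sin\theta_2|)$. For families of circuits, we assume that the parametrizations come from a fixed finite list, such that $\alpha$ does not depend on $n$.

The quantities to be compared are the total variance and the single-gate variances,
\begin{equation}\label{eq:variances}
	\var E=\avg(E-\avg E)^2\quad\text{and}\quad V_i=\avg(E-\avg_iE)^2,
\end{equation}
where $\avg_i$ averages over $\hU_i$ alone. For the Haar measure, $V_i$ is half the averaged variance of the Riemannian gradient for gate $i$ \cite[Theorem~1]{Miao2024}. For any sampling, the law of total variance and the Efron-Stein inequality \cite{Efron1981} give
\begin{equation}\label{eq:ES}
	\textstyle\max_iV_i\leq\var E\leq\sum_iV_i.
\end{equation}
As a function of one angle, $E$ is a sinusoid plus a constant, so its variance over that angle equals the mean square of its derivative. Applying Eq.~\eqref{eq:ES} to the $p$ angles of gate $i$, we hence have $V_i\leq\sum_l\avg(\partial_{\theta_l}E)^2\leq pV_i$. Thus, $V_i$ measures the gradient in both formulations.

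In the following, $v$ stands for any one of the quantities $\var E,V_1,\dotsc,V_K$, and $v^\nu$ is its value for the sampling $\nu$. We will see in Lemma~\ref{lemma:tail} that $v\leq 1$. The bounds are expressed through
\begin{equation}\label{eq:h}
	h(v):=\kappa\ln\Big(\ue+\frac{n}{\kappa}\Big)\quad\text{with}\quad\kappa:=1+\ln\frac{1}{v}.
\end{equation}
This exceeds $\kappa$ by at most a factor $\ln(\ue+n)$, and only by a constant factor if $v$ is exponentially small.

\section{Comparison of variances for general circuits}\label{sec:general}
The first result needs no assumption on the arrangement of the gates after the opening layer.
\begin{theorem}[Regular samplings agree up to logarithms]\label{theorem:general}
	Let $\mu$ and $\nu$ be $\alpha$-regular samplings for a circuit with an opening layer, and let $v^\nu>0$. Then
	\begin{equation}\label{eq:general}
		\ln\frac{1}{v^\mu}\leq C\,\ln(2K)\,h(v^\nu),
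	\end{equation}
	where $C$ depends only on $N$ and $\alpha$. In particular, for $K=\operatorname{poly}n$, an exponential decay of $v^\mu$ implies $v^\nu\leq\ue^{-\Omega(n/(\log n\log\log n))}$, and $v^\nu\geq1/\operatorname{poly}n$ implies $v^\mu\geq\ue^{-\mc{O}(\log^3n)}$.
\end{theorem}
The proof in Appx.~\ref{appx:general} draws every gate from $(1-z)\mu_i+z\nu_i$, which turns the variance into a polynomial in $z$. We discard the high-weight Pauli components of the input state. For Haar gates, their contribution is known to decay exponentially with the weight \cite{Huang2023,Angrisani2024}, and Appx.~\ref{appx:tail} extends this to regular samplings. The truncated variance then obeys a $K$-independent bound in a fixed complex neighborhood of $[0,1]$. If it is very small near $z=0$, analyticity forces it to be small at $z=1$.

\section{Depth-independent comparison for interlaced circuits}\label{sec:interlaced}
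We call a circuit \emph{interlaced} if, on every qubit that a fixed gate acts on, the next gate exists and is variable. To meet this condition, consecutive fixed gates may be merged into one, and final ones may be absorbed in $\hO$. Hardware-efficient circuits, which alternate layers of variable single-qubit gates with arbitrary entangling unitaries, are interlaced. So are circuits without fixed gates, such as brickwork circuits and those for isometric tensor networks \cite{Miao2024-TNS}. For the latter, one can supply an opening layer of single-qubit gates without changing the Haar variances.
\begin{theorem}[Equivalence of Riemannian and Euclidean barren plateaus]\label{theorem:interlaced}
	Let $\mu$ and $\nu$ be $\alpha$-regular Pauli-invariant samplings for an interlaced circuit with an opening layer, and let $v^\nu>0$. Then
	\begin{equation}\label{eq:interlaced}
		\ln\frac{1}{v^\mu}\leq C\,h(v^\nu),
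	\end{equation}
	where $C$ depends only on $N$ and $\alpha$. In particular, for any number of gates and any complete parametrizations, each of the variances \eqref{eq:variances} decays exponentially in $n$ for Haar gates if and only if it does so for uniform angles.
\end{theorem}
To see the last statement, suppose that $v^\mu\leq\ue^{-cn}$. Then Eq.~\eqref{eq:interlaced} gives $x\ln(\ue+1/x)\geq c/C$ for $x=\kappa/n$. The left-hand side tends to zero with $x$. So $v^\nu\leq\ue^{1-c'n}$, where $c'>0$ depends only on $c$, $N$, and $\alpha$. By Lemma~\ref{lemma:param}, this applies in both directions. For $K=\operatorname{poly}n$, Eq.~\eqref{eq:ES} now makes four properties equivalent: cost concentration and gradient vanishing for Haar gates, and cost concentration and gradient vanishing for uniform angles.

The proof is given in Appx.~\ref{appx:interlaced}. It starts from the standard description of second moments by a Markov chain on Pauli strings \cite{Harrow2009}, in which $v$ is the probability of a rare event. We condition the $\nu$-chain on this event and steer the $\mu$-chain through the same one-time distributions. This is a discrete Schr\"odinger bridge problem \cite{Leonard2014}. The main observation is that steering at a gate is only expensive if the $\nu$-chain itself is steered there or produces entropy. The entropy production telescopes along the circuit, which is why $K$ drops out.

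\section{Separating examples}\label{sec:examples}
Without interlacing, some qubits can store information while other qubits pass through many variable gates. One can use this to make different branches of the circuit cancel for one sampling but not for the other. The construction is given in Appx.~\ref{appx:separation}.
\begin{theorem}[Separation of the two formulations]\label{theorem:separation}
	Let $\mu$ be the Haar sampling and $\nu$ the sampling by uniform Euler angles, or vice versa. For all sufficiently large $\ell$ and all $r\geq1$, there is a unitary circuit with an opening layer, $n=r(\ell+1)$ qubits, $K=r(2^{\ell-1}+\ell+1)$ variable single-qubit gates, input $|0\dots0\rangle$, and an observable of operator norm one, such that
	\begin{equation}\label{eq:separation}
		\var_\nu E\geq300^{-r}\quad\text{and}\quad\var_\mu E\leq(4/5)^{\ell r}.
	\end{equation}
\end{theorem}
Three choices of the parameters are instructive.
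(a) For $\ell=\lceil\log_2r\rceil$, we have $K=\mc{O}(n^2)$. All $V_i^\mu$ decay exponentially, whereas $\var_\nu E$ and $\max_iV_i^\nu$ are at least $\ue^{-\mc{O}(n/\log n)}$. So Theorem~\ref{theorem:interlaced} is false without interlacing.
(b) For $r=\ell$, pad the circuit with unmeasured qubits to size $n=2^\ell$. Then $\var_\nu E\geq n^{-9}$, whereas $\var_\mu E\leq n^{-\Omega(\log n)}$.
(c) For $r=1$, the left-hand side of Eq.~\eqref{eq:general} is $\Omega(\ln K)$, while $h(v^\nu)=\mc{O}(\ln\ln K)$. So the factor $\ln(2K)$ cannot be replaced by $o(\ln K/\ln\ln K)$.

Neither regularity condition can be dropped, even for a circuit that consists of the opening layer alone.

Suppose that a gate distribution violates (R1). Then, for some input state and two-outcome measurement on a block, the average outcome probability differs from its Haar value. Take many such blocks, and let $\hPi$ project on the event that the outcome frequency is closer to the non-Haar value. Add one qubit in state $|0\rangle$ with a Haar gate, and set $\hO=\hPi\otimes\hs^z$. Then $\var E=\avg\langle\hPi\rangle^2/3$. By Hoeffding's inequality, this tends to $1/3$ for the given distribution and is $\ue^{-\Omega(n)}$ for Haar gates.

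For (R2), consider the incomplete parametrization $\ue^{-\ui\varphi\hs^z/2}\ue^{-\ui\theta\hs^y/2}$, which still gives a Pauli-invariant 1-design. Apply one such gate to every qubit of $(|+\rangle^{\otimes n}+|-\rangle^{\otimes n})/\sqrt{2}$, where $|\pm\rangle=(|0\rangle\pm\ui|1\rangle)/\sqrt{2}$, and measure $(\hs^z)^{\otimes n}$. Then $E=\cos(\theta_1+\dots+\theta_n)$ has variance $1/2$. For Haar gates, the variance is at most $(2/3)^n$ by Lemma~\ref{lemma:tail} with $\alpha\to1$.

\section{Discussion}
References~\cite{Arrasmith2022,Miao2024} show that a barren plateau can be diagnosed from the cost or from the gradient. For interlaced circuits, Theorem~\ref{theorem:interlaced} adds that it can be diagnosed with Haar gates or with uniform angles. Every exponential upper bound derived for such a circuit with local 2-designs therefore holds, with a different rate, for each complete compilation of the same circuit into Pauli rotations. No change of complete parametrization can remove the plateau.

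The results also quantify how much the first moments \cite{Kulshrestha2026} of the individual gates determine. Among gate distributions of full support, those with the Haar first moment reproduce $\ln(1/\var E)$ up to logarithmic factors on all circuits with an opening layer. Every other one has a constant variance on some circuit with a Riemannian barren plateau.

Two questions remain open. First, we do not know whether the factor $\ln(\ue+n/\kappa)$ is needed in Theorem~\ref{theorem:interlaced}. It is harmless for exponential decay, but it turns a lower bound $1/\operatorname{poly}n$ into $n^{-\mc{O}(\log n)}$. Theorem~\ref{theorem:separation} exhibits such a loss only for circuits that are not interlaced. Second, our proofs use the opening layer, so they do not cover clean ancillas that enter through fixed gates, or non-unital noise.

\appendix

\section{Proof of Lemma~\ref{lemma:param}}\label{appx:param}
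\begin{proof}
\textbf{(a)} Let $\mc{C}$ be the convex hull of the matrices $\hU\otimes\hU\otimes\hU^*\otimes\hU^*$. Let $M_\nu,M_\Haar\in\mc{C}$ be their averages for a distribution $\nu$ of full support and for the Haar measure. An affine function that is nonnegative on $\mc{C}$ and zero at $M_\nu$ vanishes on the support of $\nu$, and hence on all of $\mc{C}$. So $M_\nu$ lies in the relative interior of $\mc{C}$, and $M_\nu+\veps(M_\nu-M_\Haar)\in\mc{C}$ for some $\veps>0$. This is (R2) with $\alpha=\veps/(1+\veps)$.

\textbf{(b)} A complete parametrization is continuous and surjective, so the support is full. Moving all Clifford gates to the right gives $\hU=\prod_l\ue^{\mp\ui\theta_lP_l'/2}\,\hC$ with Pauli strings $P_l'$. Commuting a Pauli string through the rotations only flips signs of angles, and shifting $\theta_l$ by $\pi$ inserts $P_l'$ up to a phase. Both operations preserve the uniform measure. Thus, the distribution is invariant under left multiplication with each $P_l'$. These strings generate all Pauli strings up to phases, because otherwise all $\hU\hC^\dag$ would lie in a proper subspace of the matrix algebra. Right invariance follows by commuting a Pauli string from the right end to the left end. Averaging over left Pauli multiplications gives (R1).
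\end{proof}

\section{A weight bound for the opening layer}\label{appx:tail}
Let $F=E-\avg E$ or $F=E-\avg_iE$, such that $v=\avg F^2$. The function $F$ is the same for all samplings that obey (R1). Indeed, $\avg E=2^{-n}\Tr\hO$, and $\avg_i$ replaces gate $i$ by the completely depolarizing channel $\mc{D}_i$ on its qubits. So $F$ is obtained from $E$ either by replacing $\hO$ with its traceless part or by inserting the orthogonal projection $1-\mc{D}_i$ after gate $i$. For $i\leq m$, we insert it after the whole opening layer. In all cases,
\begin{equation}\label{eq:F}
	F=\Tr\big(\dm\,\mc{T}_1\mc{T}_2\dotsb\mc{T}_L\hO\big)\quad\text{with}\quad\|\hO\|_2\leq1,
\end{equation}
where the $\mc{T}_t$ are the Heisenberg maps of the $L$ steps in temporal order. Each $\mc{T}_t$ is real in the Pauli basis and is a contraction for $\|\cdot\|_2$. For unital channels, the latter follows from the Kadison-Schwarz inequality.

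A variable gate acts on its $d_i=N_i^2-1$ nontrivial Pauli strings by an orthogonal matrix, $\hU^\dag Q\hU=\sum_PR_{QP}P$. Schur orthogonality gives
\begin{equation}\label{eq:Schur}
	\avg_\Haar R_{QP}R_{Q'P'}=\delta_{QQ'}\delta_{PP'}/d_i.
\end{equation}
Let $S(P)\subseteq\{1,\dotsc,m\}$ be the set of opening blocks on which $P$ is nontrivial. The opening gates preserve this set. Decompose $\hB:=\mc{T}_{m+1}\dotsb\mc{T}_L\hO=\sum_S\hB_S$ accordingly, and put $F_S:=\Tr(\dm\,\mc{T}_1\dotsb\mc{T}_m\hB_S)$. The following adapts the bound of Refs.~\cite{Huang2023,Angrisani2024}.
\begin{lemma}[Decay with the weight]\label{lemma:tail}
	For an $\alpha$-regular sampling, $\avg F_SF_{S'}=0$ for $S\neq S'$, and
	\begin{equation}\label{eq:tail}
		\sum_S\ue^{\alpha|S|/3}\avg F_S^2\leq\sum_S(1-\alpha/3)^{-|S|}\avg F_S^2\leq1.
	\end{equation}
\end{lemma}
\begin{proof}
Fix all gates after the opening layer. If $j\in S\setminus S'$, then $\avg_jF_S=0$, while $F_{S'}$ does not depend on $\hU_j$. This gives the orthogonality.

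By (R2), we may draw each gate $j\in S$ from the Haar measure with probability $\alpha$, and from $\nu_j'$ otherwise. Let $I\subseteq S$ be the set of Haar gates, and let $\dm'$ be the state after the opening gates outside $I$. Write $\hB_S=\sum_QQ\otimes\hB_Q$, where $Q$ acts on the blocks in $I$ and is nontrivial on each of them. Let $\hA_Q$ be the partial trace of $\dm'(\id\otimes\hB_Q)$ over all other blocks. It is Hermitian. By Eq.~\eqref{eq:Schur} and the completeness of the Pauli basis,
\begin{equation}
	\avg_IF_S^2\leq\Big(\prod_{j\in I}\frac{1}{d_j}\Big)\sum_{Q,P}\big(\Tr P\hA_Q\big)^2
	=\Big(\prod_{j\in I}\frac{N_j}{d_j}\Big)\sum_Q\Tr\hA_Q^2
	\leq\Big(\frac23\Big)^{|I|}\sum_Q\big(\Tr|\hA_Q|\big)^2.
\end{equation}
We have $\Tr|\hA_Q|=\Tr[\dm'(\hW\otimes\hB_Q)]$ for a Hermitian unitary $\hW$. Hence $(\Tr|\hA_Q|)^2\leq\Tr[\dm'(\id\otimes\hB_Q^2)]$ by the Cauchy-Schwarz inequality. The remaining opening gates are 1-designs, so averaging over them turns this into $\|Q\otimes\hB_Q\|_2^2$. Summing over $Q$ and averaging over $I$ yields $\avg F_S^2\leq(1-\alpha/3)^{|S|}\|\hB_S\|_2^2$. Finally, $\sum_S\|\hB_S\|_2^2\leq1$ for every choice of the later gates.
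\end{proof}

In the next two appendices, $\kappa=1+\ln(1/v^\nu)$ and $h=h(v^\nu)$. We will count Pauli strings with the weight $\eta:=1/(\ue+n/\kappa)$, for which
\begin{equation}\label{eq:count}
	\sum_P\eta^{|S(P)|}\leq(1+N^2\eta)^n\leq\ue^{N^2\kappa}\quad\text{and}\quad\kappa\ln\frac1\eta=h\geq\kappa.
\end{equation}

\section{Proof of Theorem~\ref{theorem:general}}\label{appx:general}
\begin{proof}
\textbf{(a)} Let $k=\lceil3\kappa/\alpha\rceil\leq4\kappa/\alpha$ and $\tilde F:=\sum_{|S|\leq k}F_S$. Define $\Phi(z)$ as the integral of $\tilde F^2$ with respect to $\bigotimes_i[(1-z)\mu_i+z\nu_i]$. This is a polynomial in $z\in\mathbb{C}$. By Lemma~\ref{lemma:tail},
\begin{equation}\label{eq:endpoints}
	\Phi(0)\leq v^\mu\quad\text{and}\quad\Phi(1)\geq v^\nu-\ue^{-\kappa}\geq\ue^{-\kappa}.
\end{equation}

\textbf{(b)} We bound $\Phi$ for complex $z$. With $\hA:=\sum_{|S(P)|\leq k}\Tr(\dm P)\,P$, we have $\tilde F=(\hA,\mc{T}_1\dotsb\mc{T}_L\hO)$. The squared norm $\|\hA\|_2^2$ is at most the number $D$ of strings with $|S(P)|\leq k$. Equation~\eqref{eq:count} gives $D\leq\eta^{-k}\ue^{N^2\kappa}$, that is,
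\begin{equation}\label{eq:D}
	\ln D\leq(N^2+4/\alpha)\,h.
\end{equation}
On two copies of the operator space,
\begin{equation}
	\Phi(z)=\big(\hA\otimes\hA,\ \mc{M}_1\dotsb\mc{M}_L\,\hO\otimes\hO\big).
\end{equation}
For a fixed step, $\mc{M}_t=\mc{T}_t\otimes\mc{T}_t$ is a contraction. For a variable gate, the maps $\mc{T}_t\otimes\mc{T}_t$ form a group of unitaries, and their Haar average $\mc{P}$ is the orthogonal projection onto the invariant vectors. By (R2),
\begin{equation}
	\mc{M}_t=\alpha\mc{P}+(1-\alpha)\big[(1-z)\mc{M}^{\mu'}+z\mc{M}^{\nu'}\big],
\end{equation}
where $\mc{M}^{\mu'}$ and $\mc{M}^{\nu'}$ are averages of these unitaries. So $\mc{M}_t$ is the identity on the range of $\mc{P}$. It preserves the orthogonal complement, where its norm is at most $(1-\alpha)(|z|+|1-z|)$. Therefore,
\begin{equation}\label{eq:ellipse}
	|\Phi(z)|\leq D\quad\text{in the ellipse}\quad\mc{E}:=\Big\{z:\ |z|+|1-z|<\frac{1}{1-\alpha}\Big\}\supset[0,1].
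\end{equation}

\textbf{(c)} Next, we bound $\Phi$ near zero. As a function of one gate, $\tilde F=f_0+\sum_{Q,P}f_{QP}R_{QP}$. With Eq.~\eqref{eq:Schur} and $\sum_{Q,P}R_{QP}^2=d_i$, the Cauchy-Schwarz inequality gives the pointwise bound
\begin{equation}
	\tilde F^2\leq(1+d_i^2)\Big(f_0^2+\frac{1}{d_i}\sum_{Q,P}f_{QP}^2\Big)\leq N^4\avg_\Haar\tilde F^2\leq\frac{N^4}{\alpha}\avg_{\mu_i}\tilde F^2.
\end{equation}
For $z\in[0,1]$, replacing $\mu_i$ by $(1-z)\mu_i+z\nu_i$ thus increases the average of $\tilde F^2$ by at most a factor $1+zN^4/\alpha$. Doing so for all $K$ gates shows that
\begin{equation}\label{eq:small}
	0\leq\Phi(z)\leq\veps:=\ue\,v^\mu\quad\text{for}\quad0\leq z\leq\frac{\alpha}{N^4K}.
\end{equation}
As $\Phi$ is a nonzero polynomial, $\veps>0$. We may assume $\veps<1$, since Eq.~\eqref{eq:general} is trivial otherwise.

\textbf{(d)} The last step is the classical two-constants argument \cite{Ransford1995}. Let $\phi$ map the unit disk conformally onto $\mc{E}$ with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ is real and increasing on $(-1,1)$. The point $\xi:=\phi^{-1}(1)\in(0,1)$ depends only on $\alpha$. The Schwarz lemma gives $|\phi(\zeta)|\leq|\zeta|/(1-\alpha)$. So, with $\delta:=\alpha(1-\alpha)/(N^4K)$, the segment $[0,\delta]$ is mapped into the interval of Eq.~\eqref{eq:small}, and $\delta<\xi$. The function $\Psi:=\Phi\circ\phi/D$ obeys $|\Psi|\leq1$ in the disk and $|\Psi|\leq\veps$ on $[0,\delta]$.

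The potential
\begin{equation}
	G(\zeta):=\frac1\delta\int_0^\delta\ud x\,\ln\Big|\frac{1-x\zeta}{\zeta-x}\Big|
\end{equation}
is harmonic in the disk away from $[0,\delta]$ and vanishes on the unit circle. It obeys $0\leq G\leq G_0:=\ln(4\ue/\delta)$ and $G(\xi)\geq\ln(1/\xi)$. Hence, $\ln|\Psi|+(G/G_0)\ln(1/\veps)$ is subharmonic in the slit disk, with upper limit at most zero at every boundary point. The maximum principle at $\xi$ and Eq.~\eqref{eq:endpoints} give
\begin{equation}
	\ln\frac1\veps\leq\frac{G_0}{\ln(1/\xi)}\ln\frac{D}{\Phi(1)}\leq\frac{G_0}{\ln(1/\xi)}\,(\ln D+\kappa).
\end{equation}
With Eq.~\eqref{eq:D} and $G_0=\mc{O}(\ln2K)$, this is Eq.~\eqref{eq:general}. The two special cases follow by inserting Eq.~\eqref{eq:h}.
\end{proof}

\section{Proof of Theorem~\ref{theorem:interlaced}}\label{appx:interlaced}
We begin with the cost of steering at one gate. Write $\KL(\gamma\|g):=\sum\gamma\ln(\gamma/g)$ for a probability distribution $\gamma$ and nonnegative weights $g$. By Jensen's inequality, $\KL(\gamma\|g)\geq-\ln\sum g$, with equality if $\gamma\propto g$.
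\begin{lemma}[Steering at one gate]\label{lemma:steer}
	Let $w$ and $\tilde w$ be doubly stochastic $d\times d$ matrices with all entries at least $\alpha/d$. Let $\gamma_{QP}$ be a probability distribution with marginals $x_Q$ and $y_P$, and put $c=\KL(\gamma\|x_Qw_{QP})$ and $c'=\KL(\gamma\|w_{QP}\,y_P)$. Then there is a distribution $\tilde\gamma$ with the same marginals and
	\begin{equation}
		\KL(\tilde\gamma\|x_Q\tilde w_{QP})\leq4d^3\alpha^{-5}(c+c').
	\end{equation}
\end{lemma}
\begin{proof}
Let $u$ be the uniform distribution and $\Delta:=\|x-u\|_1+\|y-u\|_1$. Pinsker's inequality, followed by taking marginals, gives $\|y-xw\|_1\leq\sqrt{2c}$ and $\|x-wy\|_1\leq\sqrt{2c'}$. The matrix $(w_{QP}-\alpha/d)/(1-\alpha)$ is doubly stochastic. So $w$, acting from either side, shrinks the $\ell_1$ norm of zero-sum vectors by a factor $1-\alpha$. It follows that $\Delta\leq\sqrt{2c}+\sqrt{2c'}+(1-\alpha)\Delta$, and hence $\Delta^2\leq4(c+c')/\alpha^2$. It remains to find a $\tilde\gamma$ with cost at most $(d/\alpha)^3\Delta^2$.

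If $\Delta>\alpha/d$, take $\tilde\gamma_{QP}=x_Qy_P$. Its cost is at most $\ln(d/\alpha)\leq(d/\alpha)^3\Delta^2$. If $\Delta\leq\alpha/d$, take
\begin{equation}
	\tilde\gamma_{QP}=\frac1d\big[\tilde w_{QP}+(x-u)_Q+(y-u)_P\big].
\end{equation}
This is nonnegative and has marginals $x$ and $y$. Its cost equals $\KL(\tilde\gamma\|\tilde w/d)-\KL(x\|u)$. Dropping the second term and bounding the first by the $\chi^2$ divergence, we get at most
\begin{equation*}
	\sum_{Q,P}\frac{[(x-u)_Q+(y-u)_P]^2}{d\,\tilde w_{QP}}\leq\frac d\alpha\,\Delta^2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:interlaced}]
\textbf{(a)} Insert the Pauli basis between all steps of Eq.~\eqref{eq:F}. This writes $F$ as a sum over paths $(P_0,\dotsc,P_L)$. A contributing path is an assignment of Pauli labels to the wire segments of the circuit; the projection $1-\mc{D}_i$ only deletes some of them. Because of the opening layer and the interlacing, every wire segment is attached to a variable gate. So two distinct paths differ at the input or output of some variable gate. Multiplying that gate on the corresponding side with a suitable Pauli string flips the relative sign of the two paths. By Pauli invariance, all cross terms average to zero, and
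\begin{equation}\label{eq:paths}
	v=\sum_{P_0,\dotsc,P_L}o(P_L)\prod_{t=1}^Lq_t(P_t,P_{t-1})\;a(P_0),
\end{equation}
where $o(P)=(P,\hO)^2$, $q_t(Q,P)=\avg(P,\mc{T}_tQ)^2$, and $a(P)=(\Tr\dm P)^2$. In the same way, the paths with $S(P_0)=S$ sum to $\avg F_S^2$.

We have $\sum_Po(P)\leq1$ and $a\leq1$. As $\mc{T}_t$ is a contraction, all row sums and all column sums of $q_t$ are at most one. For a variable gate, $q_t$ keeps the string outside the gate and keeps a trivial string on the gate. On the $d_i$ nontrivial strings, it acts by the doubly stochastic matrix $w_{QP}=\avg R_{QP}^2$. By (R2) and Eq.~\eqref{eq:Schur}, $w_{QP}\geq\alpha/d_i$. Only these matrices depend on the sampling.

\textbf{(b)} Consider probability distributions $\gamma_t(Q,P)$, $t=1,\dotsc,L$, with consistent marginals $\pi_t(Q)$ and $\pi_{t-1}(P)$. Define
\begin{gather}
	c_0:=\KL(\pi_L\|o)-\sum_P\pi_0(P)\ln a(P),\\
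	c_t:=\KL\big(\gamma_t\,\|\,\pi_t(Q)\,q_t(Q,P)\big),\qquad
	c_t':=\KL\big(\gamma_t\,\|\,q_t(Q,P)\,\pi_{t-1}(P)\big).
\end{gather}
By the bounds in (a), all these numbers are nonnegative. The $\gamma_t$ define a Markov measure on paths. Its divergence from the path weights in Eq.~\eqref{eq:paths} is $\sum_{t=0}^Lc_t$, so
\begin{equation}\label{eq:Gibbs}
	\ln\frac1v\leq\sum_{t=0}^Lc_t.
\end{equation}
The normalized path weights are themselves a Markov measure, and for them equality holds.

\textbf{(c)} Choose the $\gamma_t$ that attain equality for $\nu$, such that $\sum_{t\geq0}c_t\leq\kappa$. With the Shannon entropy $H$, we have $c_t'-c_t=H(\pi_{t-1})-H(\pi_t)$. This telescopes, and
\begin{equation}\label{eq:budget}
	\sum_{t=1}^L(c_t+c_t')\leq2\kappa+H(\pi_0).
\end{equation}
Let $s$ be the mean of $|S(P)|$ under $\pi_0$. Since $\pi_0$ gives probability $\avg_\nu F_S^2/v^\nu$ to the set $S$, Jensen's inequality and Eq.~\eqref{eq:tail} yield $\ue^{\alpha s/3}\leq1/v^\nu$. So $s\leq3\kappa/\alpha$. Comparing $\pi_0$ with the weights $\eta^{|S(P)|}$ of Eq.~\eqref{eq:count}, we obtain
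\begin{equation}\label{eq:entropy}
	H(\pi_0)\leq N^2\kappa+s\ln\frac1\eta\leq(N^2+3/\alpha)\,h.
\end{equation}

\textbf{(d)} Let step $t$ be a variable gate. Group the pairs $(Q,P)$ in the support of $\gamma_t$ into classes, according to the string outside the gate and to whether the string on the gate is trivial. The class can be read off from $Q$ alone and also from $P$ alone. Hence, $c_t$ and $c_t'$ are the averages of the corresponding divergences of the conditional distributions. Trivial classes contribute zero for any sampling. In each nontrivial class, apply Lemma~\ref{lemma:steer} with $w=w^\nu$ and $\tilde w=w^\mu$. This gives a $\tilde\gamma_t$ with the marginals $\pi_t$ and $\pi_{t-1}$, whose cost for the sampling $\mu$ is at most $4N^6\alpha^{-5}(c_t+c_t')$.

Keep $\gamma_t$ at all fixed steps. As no marginal has changed, the new family is consistent and has the same $c_0$. Applying Eq.~\eqref{eq:Gibbs} for $\mu$ and using Eq.~\eqref{eq:budget}, we arrive at
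\begin{equation}
	\ln\frac{1}{v^\mu}\leq\kappa+4N^6\alpha^{-5}\big(2\kappa+H(\pi_0)\big).
\end{equation}
With Eq.~\eqref{eq:entropy} and $\kappa\leq h$, this is Eq.~\eqref{eq:interlaced}.
\end{proof}

\section{Proof of Theorem~\ref{theorem:separation}}\label{appx:separation}
\begin{proof}
\textbf{(a)} Let $r=1$. The circuit has one carrier qubit and a register of $\ell$ qubits. The opening layer applies a variable gate to each qubit, and we call the one on the carrier $\hU_0$. Number the odd-parity basis states of the register by $j=1,\dotsc,J$ with $J=2^{\ell-1}$. Let the fixed gate $\hW_j$ apply $\hs^z$ to the carrier if the register is in state $j$. For $j=1,\dotsc,J$ in turn, the circuit applies $\hW_j\hU_j\hW_j$, where $\hU_j$ is a variable gate on the carrier. With the parity projectors of the register and a number $\vartheta\in[0,1]$ chosen below, the observable is
\begin{equation}
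	\hO=\hs^z\otimes\big(\hPi_\text{odd}-\vartheta\,\hPi_\text{even}\big).
\end{equation}
It is traceless, so $\avg E=0$.

\textbf{(b)} Let $x_1,\dotsc,x_\ell$ be the $\hs^z$ expectation values of the register qubits after the opening layer. Let $p_j$ be the probability of the basis state $j$. The total probability of even parity is $p_\text{even}=(1+\prod_lx_l)/2$. All later gates and $\hO$ are diagonal in the register basis. In branch $j$, the carrier sees $\hs^z\hU_j\hs^z$ in place of $\hU_j$, and in the even branches no gate is modified.

Expand the evolution of the carrier in Pauli labels $b_0,\dotsc,b_J\in\{x,y,z\}$, where $b_j$ is the label after $\hU_j$. Conjugating $\hU_j$ with $\hs^z$ multiplies a path by $\chi_j=s(b_{j-1})s(b_j)$, where $s(z)=1$ and $s(x)=s(y)=-1$. So each path of the unmodified carrier enters $E$ with the coefficient
\begin{equation}
	f=\sum_{j=1}^Jp_j\chi_j-\vartheta\,p_\text{even}.
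\end{equation}
For fixed register gates, distinct paths are orthogonal by Pauli invariance. Hence,
\begin{equation}\label{eq:chainVar}
	\var E=\mathbb{E}\big[f^2\,\delta_{b_J,z}\big].
\end{equation}
Here, $\mathbb{E}$ averages over the register gates and, independently, over the Markov chain $(b_j)$ that starts from $b_{-1}=z$ and has transition matrix $w=\avg R^2$ (entrywise).

\textbf{(c)} For Haar gates, all entries of $w$ are $1/3$. For Euler angles, $w_{zz}=1/2$, the other entries in row and column $z$ are $1/4$, and the remaining four are $3/8$. In both cases, $s(b_j)$ is a two-state Markov chain with stationary mean $-1/3$. Its second eigenvalue $\lambda$ is $0$ and $1/4$, respectively. The stationary mean of $\chi_j$ is thus
\begin{equation}
	\bar\chi=\frac19+\frac89\lambda=\begin{cases}1/9&\text{for Haar gates,}\\1/3&\text{for Euler angles.}\end{cases}
\end{equation}
For $k>j$, the conditional mean of $\chi_k-\bar\chi$ given $b_0,\dotsc,b_j$ is $\mc{O}(4^{j-k})$. Therefore, $\mathbb{E}(\chi_j-\bar\chi)(\chi_k-\bar\chi)=\mc{O}(4^{-|j-k|})$. Now write
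\begin{equation}
	f-\frac{\bar\chi-\vartheta}{2}=\sum_jp_j(\chi_j-\bar\chi)-\frac{\bar\chi+\vartheta}{2}\prod_lx_l.
\end{equation}
The mean square of the sum over $j$ is $\mc{O}(\mathbb{E}\sum_jp_j^2)$. As $\mathbb{E}x_l^2=w_{zz}\leq1/2$, we have $\mathbb{E}\sum_jp_j^2\leq\prod_l\mathbb{E}(1+x_l^2)/2\leq(3/4)^\ell$ and $\mathbb{E}\prod_lx_l^2\leq2^{-\ell}$. So, for both samplings,
\begin{equation}
	\mathbb{E}\Big(f-\frac{\bar\chi-\vartheta}{2}\Big)^2=\mc{O}\big((3/4)^\ell\big).
\end{equation}

\textbf{(d)} Choose $\vartheta$ as the value of $\bar\chi$ for $\mu$. Then Eq.~\eqref{eq:chainVar} gives $\var_\mu E=\mc{O}((3/4)^\ell)$. For $\nu$, we have $|\bar\chi-\vartheta|/2=1/9$, and the probability of $b_J=z$ tends to $1/3$ as $\ell\to\infty$. So $\var_\nu E\to1/243$. This proves Eq.~\eqref{eq:separation} for $r=1$ and large $\ell$. For general $r$, run $r$ copies in parallel with independent gates and measure the product of their observables. The cost is then a product of independent factors with mean zero, and the variances multiply.
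\end{proof}

\end{document}
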